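# Failure of the Goebel–Kirk theorem for asymptotically nonexpansive multivalued mappings with compact convex values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the fixed point theorem of Goebel and Kirk does not extend to multivalued mappings whose iterates are formed by unions and compared in the Hausdorff metric. Every closed convex set with nonempty interior in an infinite dimensional uniformly convex Banach space carries a Lipschitz mapping $T$ with compact convex values and no fixed point, although $T^n$ is nonexpansive for every $n\geqslant2$. In a Hilbert space such a mapping exists on every noncompact closed convex set, with Lipschitz constant arbitrarily close to $1$ and values of dimension at most three. This determines, in Hilbert space, all closed convex sets and all sequences of constants $k_n\geqslant 1$ for which the theorem holds. We also prove that a compact-valued asymptotically nonexpansive mapping on a bounded closed convex subset of a uniformly convex space always has a recurrent point.

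**Keywords:** Asymptotically nonexpansive multivalued mapping, Goebel–Kirk theorem, Hausdorff metric, uniformly convex space, demiclosedness.

**2020 AMS Subject Classification:** 47H09, 47H10, 47H04.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$. When $C$ is bounded and $E$ is uniformly convex, the fixed point theorem for nonexpansive maps has two classical extensions. Goebel and Kirk [4] proved that $T:C\to C$ has a fixed point whenever

$$\|T^nx-T^ny\|\leqslant k_n\|x-y\|\quad (x,y\in C,\ n\geqslant1),\qquad k_n\to1 .$$

Lim [10], following work of Markin [12] in Hilbert space, proved that a compact-valued mapping has a fixed point $x\in Tx$ whenever it is nonexpansive for the Hausdorff metric $d_H$. For later extensions of Lim's theorem see [7] and the survey [2].

To combine the two hypotheses, one iterates a multivalued mapping by

$$T^1x=Tx,\qquad T^{n+1}x=\bigcup_{y\in T^nx}Ty. \tag{1}$$

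Harbau and Ali [5] use these iterates in a linesearch algorithm for equilibrium problems and fixed points of Bregman quasi asymptotically nonexpansive multivalued mappings; see also Li and Liu [9]. In that class the existence of a fixed point is part of the definition. For single-valued maps the Goebel–Kirk theorem is the standard way to verify such an assumption. Its direct multivalued counterpart would derive a fixed point from

$$d_H(T^nx,T^ny)\leqslant k_n\|x-y\|\quad (x,y\in C,\ n\geqslant 1),\qquad k_n\to1 . \tag{2}$$

The closest result known to us is the multivalued Goebel–Kirk theorem of Khamsi and Khan [6]. Their hypothesis is expressed through generalized orbits: each orbit has to be followed at all times by a single orbit from another starting point. Condition (2) compares only the sets reached at each time.

In this paper we show that (2) does not give a fixed point, even if the values are compact and convex and $k_n=1$ for all $n\geqslant2$. We prove the following.

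1. On every noncompact closed convex subset of a Hilbert space there is such a counterexample with $k_1\leqslant1+\varepsilon$ (Theorem 3.1).
2. On every closed convex set with nonempty interior in an infinite dimensional uniformly convex space there is such a counterexample with some finite $k_1$ (Theorem 3.5).
3. For compact-valued mappings on bounded closed convex subsets of uniformly convex spaces, (2) does give a point $z$ with $\liminf_n\operatorname{dist}(z,T^nz)=0$ (Theorem 3.6).

The idea of moving a fixed point away along a closed ray is due to Klee [8], and Lin and Sternfeld [11] obtained Lipschitz maps without fixed points on all noncompact closed convex sets. By the Goebel–Kirk theorem, such single-valued maps cannot satisfy (2) on bounded sets in uniformly convex spaces. We add a planar multivalued coordinate that acts as a switch. At a possible fixed point the switch activates a feedback of Klee's type. However, every point reached in two or more steps can also be reached by an orbit on which the feedback is off at all intermediate times. The feedback therefore excludes fixed points without affecting the sets $T^nx$, $n\geqslant 2$.

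## 2. Preliminaries

We write $K(C)$ for the nonempty compact subsets of $C$ and $KC(C)$ for those that are convex. The Euclidean norm is $|\cdot|$, the closed unit disc of $\mathbb R^2$ is $\Delta$, and $t_+=\max\{t,0\}$. The image of a set under a multivalued mapping is the union of the images of its points.

**Definition 2.1** A mapping $T:C\to K(C)$ is *$k$-Lipschitz* if $d_H(Tx,Ty)\leqslant k\|x-y\|$ for all $x,y\in C$, and *nonexpansive* if this holds with $k=1$. It is *asymptotically nonexpansive* if its iterates (1) satisfy (2). We put $F(T)=\{x\in C:x\in Tx\}$.

A continuous compact-valued mapping sends compact sets to compact sets, so its iterates have compact values.

**Lemma 2.2** Let $C$ be a nonempty closed convex subset of a Banach space $E$.

(i) [1] If $C$ is compact, every continuous $T:C\to KC(C)$ has a fixed point.

(ii) [10] If $E$ is uniformly convex and $C$ is bounded, every nonexpansive $T:C\to K(C)$ has a fixed point.

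(iii) [13] If $E$ is a Hilbert space and $C$ is unbounded, some nonexpansive map $C\to C$ has no fixed point.

The next lemma describes the switch.

**Lemma 2.3** For $\theta\in(0,1)$ and $c\in\mathbb R^2$ let $S_\theta(c)=\{c'\in\Delta:\langle c',c\rangle\leqslant\theta\}$.

(i) $S_\theta$ is $\theta^{-1}$-Lipschitz.

(ii) For $c\in\mathbb R^2$ and $c''\in\Delta$ there is a unit vector $e$ with $\langle e,c\rangle=0$ and $\langle e,c''\rangle\leqslant0$. In particular, $te\in S_\theta(c)$ and $c''\in S_\theta(te)$ for all $t\in[0,1]$.

**Proof.** If $c'\in S_\theta(c)$ and $|c-\tilde c|=\delta$, then $\frac{\theta}{\theta+\delta}c'$ belongs to $S_\theta(\tilde c)$ and is within $\delta/\theta$ of $c'$. For (ii), take a unit vector orthogonal to $c$ and choose its sign. ■

**Lemma 2.4** Let $C$ be a closed convex subset of a Hilbert space that contains a bounded sequence with no convergent subsequence. After a translation and a dilation, $C$ contains $B+D$, where $B$ is the closed ball of radius $2$ in a three dimensional subspace $V$, and $D\subset V^\perp$ is bounded, closed and convex. Moreover, $D$ contains a sequence $\{y_n\}$ such that no sequence $v_n\in[y_n,y_{n+1}]$ has a convergent subsequence.

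**Proof.** Since $C$ is infinite dimensional, we may assume that it contains a closed ball $B_0$, centred at $0$, of a three dimensional subspace $V$. Let $\{x_n\}$ be the given sequence and $P$ the orthogonal projection onto $V$. Passing to a subsequence, we have $Px_n\to v$ and $v-Px_n\in B_0$.

The points $x_n'=\frac12(x_n+v-Px_n)$ lie in $C$, satisfy $Px_n'=v/2$, and have no convergent subsequence. Since $C\supset\frac12B_0+\frac12\overline{\operatorname{co}}\{x_n'\}$, the first assertion holds with $D$ noncompact.

Choose $y_n\in D$ with $y_n\rightharpoonup y$, $\|y_n-y\|\to r>0$ and $\langle y_n-y,y_{n+1}-y\rangle\to0$. If $v_n\in[y_n,y_{n+1}]$, then $v_n\rightharpoonup y$ and $\liminf\|v_n-y\|\geqslant r/\sqrt2$. ■

**Lemma 2.5** Let $Y$ be an infinite dimensional uniformly convex Banach space. There are $\sigma\in(0,1)$ and compact subsets $P_0,P_1,\dots$ of its unit sphere such that:

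(a) $\liminf_k\operatorname{dist}(y,P_k)\geqslant1$ for every $y\in Y$;

(b) $\operatorname{dist}(y,P_k)\geqslant1-\sigma2^{-k}$ for $y\in\overline{\operatorname{co}}\big(\{0\}\cup\bigcup_{j\leqslant k-2}P_j\big)$;

(c) $\|p-p'\|>1+\sigma$ for $p\in P_k$, $p'\in P_j$ and $j\leqslant k-2$;

(d) there is an injective $1$-Lipschitz map $q:[0,\infty)\to\bigcup_kP_k$, with $q(0)\in P_0$, for which every set $q^{-1}(P_k)$ is bounded.

**Proof.** By uniform convexity, choose $\sigma$ so that $\|x\|,\|x'\|\leqslant1+\sigma$ and $\|x-x'\|\geqslant1$ imply $\frac12\|x+x'\|<1-\sigma$. For a unit functional $f$, let $Jf$ be the unit vector with $f(Jf)=1$. The map $J$ is norm continuous.

We select functionals $f_0,f_1,\dots$ from a normalized weakly null sequence in $Y^*$ and construct a path $p$ with $p(k)=Jf_k$. Suppose that $f_0,\dots,f_k$ and $p|_{[0,k]}$ are given. Choose a later term $f_{k+1}$ with $|f_{k+1}|\leqslant\sigma2^{-k-5}$ on the compact set $p([0,k])$.

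For $t\in[0,1]$, the functional $(1-t)f_k+tf_{k+1}$ has norm at least $\max\{1-t-\frac1{32},2t-1\}\geqslant\frac14$. Let $f_{k+t}$ be its normalization. By normalizing a fine polygonal interpolation of $s\mapsto Jf_s$, extend $p$ to a Lipschitz path in the unit sphere with

$$f_s(p(s))\geqslant1-\sigma2^{-k-1}\qquad(k\leqslant s\leqslant k+1).$$

Put $P_k=p([k,k+1])$.

Since $f_s\rightharpoonup0$, (a) holds. For $s\in[k,k+1]$ and $j\leqslant k-2$ we have $|f_s|\leqslant\sigma2^{-k-2}$ on $P_j$, which gives (b). For $p,p'$ as in (c), part (b) gives $\|p-p'/2\|\geqslant1-\sigma$. The choice of $\sigma$, applied to $p$ and $p-p'$, now gives (c).

For (d) we erase loops. Let $t_0=0$. By (c), $p(t_n)\ne p(t_n+2)$, so $p([t_n,t_n+2])$ contains an arc $A_n$ joining these points. Let $t_{n+1}\geqslant t_n+2$ be the last time at which $p$ meets $A_n$; it exists by (c). Keep the subarc of $A_n$ from $p(t_n)$ to $p(t_{n+1})$.

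Consecutive subarcs meet only at their common endpoint, and nonconsecutive ones are disjoint. Each has finite length, since it is an arc in the image of a Lipschitz path, and this length exceeds $1$ by (c). The arc length parametrization of their union is the required map $q$. ■

By (c) and (d), $q$ is a homeomorphism onto a closed subset of $Y$.

## 3. Main Results

We begin with Hilbert space.

**Theorem 3.1** Let $C$ be a noncompact closed convex subset of a real Hilbert space, and let $\varepsilon>0$. There is a $(1+\varepsilon)$-Lipschitz mapping $T:C\to KC(C)$, with values of dimension at most three, such that $T^n$ is nonexpansive for every $n\geqslant2$ and $F(T)=\emptyset$.

**Proof.** Suppose first that the bounded subsets of $C$ are relatively compact. Then $C$ is unbounded. Take $x_0,x_n\in C$ with $\|x_n\|\to\infty$. The points $x_0+(x_n-x_0)/\|x_n-x_0\|$ eventually lie in $C$, so they have a cluster point $x_0+v$ with $\|v\|=1$. Then $C+v\subset C$, and $Tx=\{x+v\}$ has the required properties.

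In the remaining case we use Lemma 2.4. Choose $\kappa\in(0,\frac12)$ with $(1-\kappa)^{-2}+3\kappa^2\leqslant(1+\varepsilon)^2$, and put

$$r=\sqrt{1-\kappa},\qquad \ell=\kappa(1-r)/2,\qquad I=[0,\ell].$$

The set $C$ contains the orthogonal product $C_0=\Delta\times I\times D$. It is enough to construct $T$ on $C_0$, because the metric projection $P$ onto $C_0$ is nonexpansive and $(TP)^n=T^nP$.

*Step 1: homotheties towards a ray.* Let $\gamma:(0,\ell]\to D$ satisfy $\gamma(\ell/n)=y_n$ and be affine between these nodes. By Lemma 2.4, its graph $\Gamma$ is closed in $I\times D$. Hence

$$\alpha(u)=\min\{\ell,\ \kappa\operatorname{dist}((0,u),\Gamma)\}$$

is a positive $\kappa$-Lipschitz function on $D$. Since $\alpha(u)<\operatorname{dist}((0,u),\Gamma)$,

$$\gamma(\alpha(u))\ne u\qquad(u\in D). \tag{3}$$

Choose a continuous $\lambda:I\to[0,1]$ with $\lambda(0)=0$, positive elsewhere and affine between the same nodes, such that $2|\lambda'|\operatorname{diam}D+\lambda\|\gamma'\|\leqslant\kappa$ off the nodes. It suffices to take the values $\lambda(\ell/n)$ decreasing and small enough. Define maps $R_b:D\to D$ by

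$$R_bu=u+\lambda(b)^2(\gamma(b)-u)\quad(0<b\leqslant\ell),\qquad R_0u=u .$$

Along the segment from $(b,u)$ to $(b',u')$, the image moves with speed at most $\lambda\kappa|b-b'|+(1-\lambda^2)\|u-u'\|$. Since $\lambda^2+(1-\lambda^2)^2\leqslant1$, the Cauchy–Schwarz inequality gives

$$\|R_bu-R_{b'}u'\|^2\leqslant\kappa^2|b-b'|^2+\|u-u'\|^2. \tag{4}$$

*Step 2: the mapping.* For $x=(c,a,u)\in C_0$ let

$$\beta(c,a)=\max\{\min\{a,\,1-\ell-|c|\},\ |c|-1+\ell\},$$

$$J(c,u)=\{a'\in I:|a'-\alpha(u)|\leqslant\kappa(|c|-r)_+\}.$$

The function $\beta$ is $1$-Lipschitz with values in $I$. The choice of $\ell$ gives

$$\begin{aligned}|c|\leqslant r&\ \Longrightarrow\ \beta(c,a)=a,\quad J(c,u)=\{\alpha(u)\},\\ |c|\geqslant1-\ell&\ \Longrightarrow\ \beta(c,a)=|c|-1+\ell,\quad J(c,u)=I.\end{aligned} \tag{5}$$

Put $\Phi x=R_{\beta(c,a)}u$ and

$$Tx=S_{1-\kappa}(c)\times J(c,u)\times\{\Phi x\}.$$

This is a nonempty compact convex subset of $C_0$ of dimension at most three. We have $d_H(J(c,u),J(c',u'))\leqslant\kappa(|c-c'|+\|u-u'\|)$. Together with Lemma 2.3(i) and (4), this yields

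$$d_H(Tx,Tx')^2\leqslant\frac{|c-c'|^2}{(1-\kappa)^2}+3\kappa^2\|x-x'\|^2+\|u-u'\|^2\leqslant(1+\varepsilon)^2\|x-x'\|^2 .$$

*Step 3: there is no fixed point.* Suppose that $x\in Tx$. The first coordinate gives $|c|\leqslant r$. By (5), $a=\alpha(u)>0$ and $R_au=u$. Thus $u=\gamma(\alpha(u))$, contrary to (3).

*Step 4: the iterates.* Let $Gu=\{R_bu:b\in I\}$. By (4), both $G$ and $\Phi$ are nonexpansive. We claim that

$$T^2x=\Delta\times I\times G(\Phi x). \tag{6}$$

The inclusion $\subset$ is clear. For the converse, fix $c''\in\Delta$ and $b\in I$, and take $e$ from Lemma 2.3(ii). The point

$$y=\big((1-\ell+b)e,\ \alpha(u),\ \Phi x\big)$$

belongs to $Tx$. By (5), $Ty$ contains $\{c''\}\times I\times\{R_b\Phi x\}$. This proves (6).

By (6), the last coordinates of the points of $T^nx$ form the image under $G$ of those of $T^{n-1}x$, and the other coordinates are unrestricted. Therefore

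$$T^nx=\Delta\times I\times G^{n-1}(\Phi x)\qquad(n\geqslant2),$$

and these mappings are nonexpansive. ■

Orthogonality was essential in (4). In a general uniformly convex space we shall instead make the iterates depend on $x$ only through a family of real $1$-Lipschitz functions.

Let $Y,\sigma,P_k,q$ be as in Lemma 2.5. Put $q(s)=q(0)$ for $-3\leqslant s\leqslant0$; from now on $s$ ranges over $[-3,\infty)$. Choose indices $k(s)$ with $q(s)\in P_{k(s)}$, so that $k(s)\to\infty$.

For numbers $t_s\in[0,1]$ with $t_s\to0$ as $s\to\infty$, write

$$[t_s]=\overline{\operatorname{co}}\big(\{0\}\cup\{t_sq(s):s\geqslant-3\}\big).$$

This set is compact, because its generators form a relatively compact set. By comparing generators we see that

$$t_s\leqslant t_s'+\delta\ \text{ for all } s\quad\Longrightarrow\quad\operatorname{dist}(y,[t_s'])\leqslant\delta\ \text{ for all } y\in[t_s]. \tag{7}$$

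**Construction.**

*Step 1.* Let $a(s)=(\cos s,\sin s)$ for $s\geqslant0$ and $a(s)=(1-s,0)$ for $s\leqslant0$.

*Step 2.* Choose a continuous $\eta:[0,\infty)\to(0,\sigma/3]$ tending to $0$ such that

$$4\eta(s)\leqslant\|q(s)-q(t)\|\qquad(s,t\geqslant0,\ |s-t|\geqslant1).$$

This is possible because $q|_{[0,\infty)}$ is a closed embedding. Extend $\eta$ continuously so that it is constant on $[-2,0]$ and affine on $[-3,-2]$, with $\eta(-3)=2$.

*Step 3.* Let $Q=[-4,4]^2\times[0,1]$ and $M=14+6/\sigma$. For $w=(a,b)\in Q$ and $u\in Y$ define

$$D_s(w,u)=\min\big\{1,\ \max\{b,\ |a-a(s)|,\ \|u-q(s)\|-\eta(s)\}\big\},$$

$$N(w,u)=[1-D_s(w,u)],$$

$$U(w,u)=\{y\in N(w,u):\|y-q(s)\|\leqslant MD_s(w,u)\text{ for all }s\}.$$

*Step 4.* Let $\rho=0.99$. For integers $j,k$ define

$$e_j(u)=\Big(1-\operatorname{dist}\Big(u,\bigcup_{i\geqslant j_+}P_i\Big)\Big)_+,\qquad g_k(u)=(1-\rho)\sum_{j=-\infty}^k\rho^{k-j}e_j(u),$$

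$$h_s(u)=\min\{1,\ g_{k(s)}(u)+\eta(s)\},\qquad Gu=[h_s(u)].$$

We use the metric $\max\{|w-w'|,\|u-u'\|\}$ on $Q\times Y$. All the functions $D_s,e_j,g_k,h_s$ are $1$-Lipschitz. By Lemma 2.5(a), $D_s\to1$ and $h_s\to0$ pointwise as $s\to\infty$. Thus $N$ and $G$ have compact values, and by (7) they are nonexpansive. Since $e_j$ is nonincreasing in $j$, we have $g_k\geqslant e_k$, and hence

$$1-D_s(w,u)\leqslant h_s(u). \tag{8}$$

For fixed $(w,u)$, the function $D_s$ is continuous in $s$ and tends to $1$, so it attains its minimum at some $s_0$. We write

$$d=D_{s_0},\qquad p=q(s_0),\qquad y_0=(1-d)p\in N(w,u).$$

**Lemma 3.2** The point $y_0$ belongs to $U(w,u)$, and $U:Q\times Y\to KC(Y)$ is Lipschitz.

**Proof.** We first show that, for fixed $(w,u)$ and all $s,t$,

$$\|q(s)-q(t)\|\leqslant2(D_s+D_t), \tag{9}$$

$$\|q(s)-q(t)\|\leqslant D_s+D_t+2\sigma/3\quad\text{if } D_s,D_t<1. \tag{10}$$

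We may assume that $D_s,D_t<1$, $s\leqslant t$ and $t>0$, since the other cases are immediate. Then $|a(s)-a(t)|\leqslant D_s+D_t<2$. This forces $s>-2$, so $\eta(s)=\eta(s_+)$ and

$$\|q(s)-q(t)\|\leqslant D_s+D_t+\eta(s_+)+\eta(t).$$

This proves (10). By the choice of $\eta$, it also proves (9) when $t-s_+\geqslant1$. If $t-s_+<1$, then

$$\|q(s)-q(t)\|\leqslant t-s_+\leqslant2|a(s_+)-a(t)|\leqslant2|a(s)-a(t)|,$$

and (9) follows again.

Let $\psi(y)=\sup_s(\|y-q(s)\|-MD_s)$. This function is convex and continuous, and $U=N\cap\{\psi\leqslant0\}$. By (9), $\|y_0-q(s)\|\leqslant d+2(d+D_s)\leqslant5D_s$. Hence $\psi(y_0)\leqslant-(M-5)d$, and $y_0\in U$.

Now let $(w',u')$ be at distance $\delta>0$ from $(w,u)$, and let $y'\in U(w',u')$. Choose $y\in N(w,u)$ with $\|y-y'\|\leqslant\delta$. With $\omega=(M+1)\delta$ we have $\psi(y)\leqslant\omega$. Consequently,

$$\|y-y_0\|\leqslant\omega+(M+1)d\leqslant2\big(\omega+(M-5)d\big).$$

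Put $t=\omega/(\omega+(M-5)d)$. By convexity, $(1-t)y+ty_0$ belongs to $U(w,u)$. It lies within $2\omega$ of $y$, so $U$ is $(2M+3)$-Lipschitz. ■

The next lemma shows that the points removed from $N$ contribute nothing to its image under $G$.

**Lemma 3.3** If $y\in N(w,u)\setminus U(w,u)$, then $h_s(y)\leqslant h_s(y_0)$ for all $s$.

**Proof.** Let $r=\|y-p\|\leqslant2$ and $m=k(s_0)$. For some $s$ we have $\|y-q(s)\|>MD_s$, so (9) gives $r>(M-4)D_s\geqslant(M-4)d$. Therefore

$$d<r/10,\qquad d<\sigma/3 .$$

By (9), every generator $v=(1-D_s)q(s)$ of $N$ satisfies $\|v-p\|\leqslant5D_s=5(1-\|v\|)$. The inequality $\|v-p\|+5\|v\|\leqslant5$ also holds for $v=0$, so it holds throughout $N$. Thus $e_j(y)\leqslant\|y\|\leqslant1-r/5$. Since $p\in P_m$, we have $e_j(y_0)\geqslant1-d$ for $j\leqslant m$. It follows that

$$e_j(y_0)-e_j(y)\geqslant r/10\qquad(j\leqslant m). \tag{11}$$

If $D_s<1$, then (10) gives $\|q(s)-p\|<1+\sigma$, and Lemma 2.5(c) gives $k(s)\leqslant m+1$. Hence $y\in\overline{\operatorname{co}}(\{0\}\cup P_0\cup\dots\cup P_{m+1})$.

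For $j\geqslant m+3$, Lemma 2.5(b) now gives $e_j(y)\leqslant\sigma2^{-j}$, while Lemma 2.5(c) gives $e_j(y)=0$ unless $r>\sigma$. Thus $e_j(y)\leqslant r2^{-j}$ for these $j$. For $j=m+1,m+2$ we use $e_j(y)-e_j(y_0)\leqslant r+d\leqslant2r$. In both cases,

$$e_j(y)-e_j(y_0)\leqslant8r\,2^{m-j}\qquad(j>m). \tag{12}$$

For $k\leqslant m$, (11) implies $g_k(y)\leqslant g_k(y_0)$. For $k>m$, (11) and (12) give

$$\frac{g_k(y_0)-g_k(y)}{(1-\rho)\rho^{k-m}}\geqslant\frac{r}{10(1-\rho)}-8r\sum_{i\geqslant1}(2\rho)^{-i}=r\Big(10-\frac8{0.98}\Big)>0 .$$

The assertion follows from the definition of $h_s$. ■

**Lemma 3.4** There is a continuous $\alpha:Y\to Q$ such that $u\notin U(\alpha(u),u)$ for all $u\in Y$.

**Proof.** Put $\Lambda=q([0,\infty))$ and $L=[0,q(0)]$. These closed sets meet only at $q(0)$. Call $s$ *admissible* for $u$ if $\|u-q(s)\|<\eta(s)$. If $s$ is admissible and $w=(a(s),b)$, then $D_s=b$ and $D_t\geqslant b$ for all $t$. Every $y\in U(w,u)$ then satisfies

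$$\|y-q(s)\|\leqslant Mb\leqslant M(1-\|y\|). \tag{13}$$

In particular, $U(w,u)=\{q(s)\}$ if $b=0$. We also have $U((a(-3),b),u)\subset L$ for every $b$, because there $D_t=1$ for all $t>0$. Finally, $U((a,1),u)=\{0\}$ for every $a$.

By Tietze's theorem there is a continuous $\tau:Y\to[0,\infty)$ with $\tau(q(t))=t$ for $t\geqslant0$ and $\tau=0$ on $L$. Choose continuous $s_-,s_+:[0,\infty)\to[-3,\infty)$ and $t_0>0$ such that:

- $s_-(t)<t<s_+(t)$ for all $t$;
- every $s\in[s_-(t),s_+(t)]$ is admissible for $q(t)$;
- $s_-=-3$ on $[0,t_0]$.

To obtain them, start with $t\pm\delta(t)$ for a sufficiently small positive continuous function $\delta$, and lower $s_-$ near $0$. This is allowed because, for small $t$, every $s\in[-3,t]$ is admissible for $q(t)$. Write $s^\pm(u)=s_\pm(\tau(u))$.

Let $O$ consist of those $u$ for which $s^-(u)$ is admissible and

$$\tau(u)<t_0\quad\text{or}\quad\|u-q(s^-(u))\|>M(1-\|u\|). \tag{14}$$

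The set $O$ is open. It contains $L$ because $\eta(-3)=2$. It contains $\Lambda$ because $\|q(t)\|=1$ and $q(s_-(t))\neq q(t)$ for $t>0$.

The points $u\in O$ for which all $s\in[s^-(u),s^+(u)]$ are admissible form an open neighbourhood of $\Lambda$. Choose an open $O_1\supset\Lambda$ whose closure lies in this neighbourhood. By Urysohn's lemma there are continuous functions $s(u)\in[s^-(u),s^+(u)]$ and $b(u)\in[0,1]$ with

$$s=s^+\text{ on }\Lambda,\quad s=s^-\text{ off }O_1,\qquad b=0\text{ on }\overline{O_1}\cup L,\quad b=1\text{ off }O .$$

Put $\alpha(u)=(a(s(u)),b(u))$, and suppose that $u\in U(\alpha(u),u)$.

If $u\notin O$, then $u=0\in L\subset O$, which is absurd. Hence $u\in O$, and $s(u)$ is admissible for $u$.

If $u\in\overline{O_1}\cup L$, then $u=q(s(u))\in\Lambda$. In that case $s(u)=s^+(u)>\tau(u)$, which contradicts the injectivity of $q$ on $[0,\infty)$.

In the remaining case, $s(u)=s^-(u)$ and $u\notin L$. The first alternative in (14) gives $s(u)=-3$ and hence $u\in L$. The second contradicts (13). ■

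**Theorem 3.5** Let $E$ be an infinite dimensional uniformly convex Banach space, and let $C\subset E$ be closed and convex with nonempty interior. There is a Lipschitz mapping $T:C\to KC(C)$ such that $T^n$ is nonexpansive for every $n\geqslant2$ and $F(T)=\emptyset$.

**Proof.** It suffices to construct such a mapping on $E$ with bounded range. Conjugation by a translation and a dilation then places the range inside $C$.

*Step 1: coordinates.* Write $E=V\oplus Y$ with $\dim V=5$ and $Y$ closed. Give $Y$ the equivalent norm $u\mapsto\operatorname{dist}(u,V)$. Then $Y$ is isometric to $E/V$, so it is uniformly convex, and the projection $\pi:E\to Y$ along $V$ is nonexpansive. We apply the construction above to this space $Y$.

Choose linear coordinates $x=(c,w,u)\in\mathbb R^2\times\mathbb R^3\times Y$, with $u=\pi x$, scaled so that

$$|(c,w)|\leqslant\|x\|/40. \tag{15}$$

Let $\bar w$ be the point of $Q$ nearest to $w$. Choose $\hat q(s)\in q(s)+V$ of norm one in $E$, and put

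$$\hat Gu=\overline{\operatorname{co}}\big(\{0\}\cup\{h_s(u)\hat q(s):s\geqslant-3\}\big).$$

Since $\dim V<\infty$, this is a compact subset of the unit ball of $E$. We have $\pi\hat Gu=Gu$, and (7) holds equally for hulls formed with $\hat q$.

Let $\mu(c)$ equal $0$ for $|c|\leqslant0.8$ and $2$ for $|c|\geqslant0.85$. Let $\nu(c)$ equal $0$ for $|c|\leqslant0.85$ and $1$ for $|c|\geqslant0.9$. In the remaining ranges, interpolate linearly in $|c|$. By (15), $\mu(c)$ and $\bar w$ are $1$-Lipschitz functions of $x$.

*Step 2: the last coordinate.* Put

$$\Phi x=\big[\max\{1-D_s(\bar w,u),\ \min\{\mu(c)-1,\ h_s(u)\}\}\big].$$

By (7), $\Phi:E\to KC(Y)$ is nonexpansive. By (8), $\Phi x\subset Gu$, with equality when $\mu(c)=2$. Also, $\Phi x=N(\bar w,u)$ when $\mu(c)\leqslant1$. Define

$$Wx=\begin{cases}(1-\mu(c))\,U(\bar w,u)+\mu(c)\,N(\bar w,u),&\mu(c)\leqslant1,\\ \Phi x,&\mu(c)\geqslant1.\end{cases}$$

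By Lemma 3.2, $W$ is Lipschitz. We have $Wx\subset\Phi x$, and $U(\bar w,u)\subset Wx$ when $\mu(c)\leqslant 1$.

Let $v\in Wx$ and $x'\in E$. There is a point of $\Phi x'$ within $\|x-x'\|$ of $v$. If that point is not in $Wx'$, Lemma 3.3 allows us to replace it by a point of $Wx'$ without decreasing any $h_s$. Thus there is $v'\in Wx'$ with

$$h_s(v)\leqslant h_s(v')+\|x-x'\|\qquad\text{for all } s. \tag{16}$$

*Step 3: a Lipschitz feedback.* The map $\alpha=(\alpha_1,\alpha_2,\alpha_3)$ of Lemma 3.4 is only continuous. We replace it by the map $A$ with coordinates

$$A_i(w,u)=\bar w_i-\operatorname{sign}\big(\bar w_i-\alpha_i(u)\big)\operatorname{dist}\big((\bar w_i,u),\ \{(\alpha_i(v),v):v\in Y\}\big).$$

The signed distance is $1$-Lipschitz, because a segment joining points of opposite sign crosses the graph of $\alpha_i$. So $A$ is Lipschitz. Each $A_i$ lies between $\bar w_i$ and $\alpha_i(u)$, so $A$ takes values in $Q$. Since the graphs are closed, $A(w,u)=w$ implies $w=\alpha(u)$.

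*Step 4: the mapping.* Let $S=S_{1/2}$, and let $B$ be the closed ball of radius $10$ in $\mathbb R^3$. Define

$$T_0x=\tfrac9{10}S(c)\times\{A(w,u)\}\times Wx,\qquad T_1x=\big(S(c)\times B\times\{0\}\big)+\hat Gu,$$

$$Tx=(1-\nu(c))\,T_0x+\nu(c)\,T_1x .$$

This mapping is Lipschitz, has bounded range, and has nonempty compact convex values. Since $Wx=Gu$ whenever $\nu(c)>0$, we always have $\pi Tx=Wx$.

Put $Z=\Delta\times B\times\{0\}$. Each $v\in Gu$ has a lift $\hat v\in\hat Gu$, whose $(c,w)$-part has length at most $1/40$ by (15). Hence $T_0x\subset Z+\hat Gu$. This convex set also contains $T_1x$, so

$$Tx\subset Z+\hat G(\pi x). \tag{17}$$

Suppose that $x\in Tx$. Taking the inner product of the first coordinate with $c$ gives $|c|^2\leqslant\frac12+|c|/40$, so $|c|<0.8$. Thus $\mu(c)=\nu(c)=0$. It follows that $w=A(w,u)$, whence $w=\alpha(u)$ and $u\in U(\alpha(u),u)$. This contradicts Lemma 3.4, so $F(T)=\emptyset$.

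*Step 5: the iterates.* We claim that

$$T^2x=Z+\hat G(Wx). \tag{18}$$

One inclusion follows from (17). For the other, fix $v\in Wx$ and $c''\in\Delta$, take $e$ from Lemma 2.3(ii), and let $\hat v\in\hat Gu$ be a lift of $v$. With $\nu=\nu(c)$, the point

$$y=(1-\nu)\big(\tfrac9{10}e,\ A(w,u),\ v\big)+\nu\big((e,0,0)+\hat v\big)$$

belongs to $Tx$ and satisfies $\pi y=v$. Its first coordinate $c'$ is within $\nu/40$ of $(0.9+0.1\nu)e$. Hence $|c'|\geqslant0.9$ and $\langle c'',c'\rangle\leqslant1/40$. Therefore

$$Ty=T_1y\supset\big(\{c''\}\times B\times\{0\}\big)+\hat Gv,$$

which proves (18).

Since $T^nx=T^2(T^{n-2}x)$ and $\pi T=W$, we obtain $T^nx=Z+\hat G(\pi T^{n-1}x)$. By induction,

$$T^nx=Z+\hat G\big(G^{n-2}(Wx)\big)\qquad(n\geqslant2).$$

By (16) and (7), the mappings $x\mapsto\hat G(Wx)$ and $x\mapsto G(Wx)$ are nonexpansive. So are $G$ and $\hat G$. Hence $T^n$ is nonexpansive for every $n\geqslant2$. ■

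Condition (2) does retain a weaker consequence. The proof uses Edelstein's asymptotic centres [3] together with an ultrafilter form of the regular subsequence argument used for Lim's theorem (see [2]).

**Theorem 3.6** Let $C$ be a nonempty bounded closed convex subset of a uniformly convex Banach space, and let $T:C\to K(C)$ be asymptotically nonexpansive. Then there is $z\in C$ with $\liminf_n\operatorname{dist}(z,T^nz)=0$.

**Proof.** Choose an orbit $x_{j+1}\in Tx_j$. Let $r$ be the infimum of those $t$ for which finitely many closed balls of radius $t$, centred in $C$, cover the orbit. If $r=0$, the orbit has a cluster point $z$, and the conclusion follows from

$$\operatorname{dist}(z,T^nz)\leqslant\|z-x_{j+n}\|+k_n\|x_j-z\|.$$

Let $r>0$. Any finitely many of the sets $\{j:\|x_j-y\|>t\}$, with $y\in C$ and $0<t<r$, have infinite intersection. Take a free ultrafilter $\mathcal U$ containing all of them, and put

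$$\varphi_m(y)=\lim_{j,\mathcal U}\|x_{j-m}-y\|\qquad(m\geqslant0).$$

This continuous convex function attains its minimum $r_m$ on $C$ at some point $z_m$. By the definition of $r$ and the choice of $\mathcal U$, we have $r_m\leqslant r=r_0$.

For $n>m$, the point $x_{j-m}$ is within $k_{n-m}\|x_{j-n}-z_n\|$ of the compact set $T^{n-m}z_n$. Taking limits along $\mathcal U$, we obtain a point

$$y_{m,n}\in T^{n-m}z_n\quad\text{with}\quad\varphi_m(y_{m,n})\leqslant k_{n-m}r_n. \tag{19}$$

For $m=0$ this gives $r\leqslant k_nr_n$, so $r_n\to r$.

Fix $\varepsilon>0$. By uniform convexity there is $\delta>0$ such that, for all large $m$ and all $y\in C$,

$$\varphi_m(y)\leqslant r+\delta\quad\Longrightarrow\quad\|y-z_m\|\leqslant\varepsilon. \tag{20}$$

Cover the orbit by finitely many balls of radius $r+\delta$ centred in $C$. For each $m$, one of their centres satisfies the hypothesis of (20). As $\varepsilon$ is arbitrary, $\{z_m\}$ is totally bounded. Let $z$ be a cluster point.

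By (19) and (20), $\operatorname{dist}(z_m,T^{n-m}z_n)\to0$ as $m$ and $n-m$ tend to infinity. Finally,

$$\operatorname{dist}(z,T^{n-m}z)\leqslant\|z-z_m\|+\operatorname{dist}(z_m,T^{n-m}z_n)+k_{n-m}\|z_n-z\|.$$

Let $m$ and $n-m$ tend to infinity with $z_m,z_n\to z$. ■

## 4. Application

Theorem 3.1 gives a complete description in Hilbert space for constants $k_n\geqslant1$.

**Corollary 4.1** Let $C$ be a nonempty closed convex subset of a real Hilbert space, and let $\{k_n\}\subset[1,\infty)$. The following are equivalent:

(i) every $T:C\to KC(C)$ for which each $T^n$ is $k_n$-Lipschitz has a fixed point;

(ii) $C$ is compact, or $C$ is bounded and $k_1=1$.

In particular, every asymptotically nonexpansive $T:C\to KC(C)$ has a fixed point if and only if $C$ is compact.

**Proof.** Lemma 2.2(i),(ii) shows that (ii) implies (i). If $C$ is unbounded, (i) fails by Lemma 2.2(iii). If $C$ is noncompact and $k_1>1$, it fails by Theorem 3.1. ■

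**Corollary 4.2** Let $C$ be the closed unit ball of a uniformly convex Banach space $E$. Every asymptotically nonexpansive $T:C\to KC(C)$ has a fixed point if and only if $\dim E<\infty$.

**Proof.** Combine Lemma 2.2(i) with Theorem 3.5. ■

A point $x$ is an *asymptotic fixed point* of $T$ if $x_n\rightharpoonup x$ for some sequence with $\operatorname{dist}(x_n,Tx_n)\to0$. For single-valued asymptotically nonexpansive maps on bounded closed convex subsets of uniformly convex spaces, every such point is fixed [14]. This demiclosedness principle is the last step of many convergence proofs, and it also fails under (2).

**Corollary 4.3** On every bounded noncompact closed convex subset of a real Hilbert space, the mapping of Theorem 3.1 has an asymptotic fixed point that is not a fixed point.

**Proof.** In the notation of that proof, take $x_n=(0,\alpha(y_n),y_n)$. Since $(\ell/n,y_n)\in\Gamma$, we have $\alpha(y_n)\leqslant\kappa\ell/n$. Therefore

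$$\operatorname{dist}(x_n,Tx_n)\leqslant\lambda(\alpha(y_n))^2\operatorname{diam}D\to0 .$$

The bounded sequence $\{x_n\}$ has a weakly convergent subsequence, while $F(T)=\emptyset$. ■

**Remark 1** These results relate to earlier work as follows.

(1) On bounded sets, neither the theorem of Goebel and Kirk [4] nor that of Lim [10] can be relaxed towards the other in the sense of (2). The first fails once compact convex values of dimension three are allowed. The second fails once $T$ alone is allowed the constant $1+\varepsilon$, with all higher iterates nonexpansive.

(2) The orbitwise hypothesis of Khamsi and Khan [6] cannot be replaced by (2). Likewise, (2) cannot be used to verify the existence assumption in convergence theorems such as those of [5, 9].

(3) We have not treated mappings with $k_m<1$ for some $m\geqslant2$. Outside Hilbert space, Theorem 3.5 does not cover sets with empty interior and does not make $k_1$ close to $1$.
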